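# EXACT PENALIZATION WITH SEVERAL MULTIPLIERS: HOW SMALL CAN THE NONSMOOTH TERM BE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bonnans showed that, when the Lagrange multiplier is unique, an arbitrarily small nonsmooth term turns a suitable Lagrangian into an exact penalty function. We find what replaces this property when the multipliers form a polytope Λ. We consider $C^2$ problems satisfying the Mangasarian-Fromovitz condition, strict complementarity and quadratic growth, and we use the sharp Lagrangian with the Euclidean norm. If dim Λ ≥ 2, the worst-case value of the least coefficient is exactly the circumradius of Λ, even for quadratic data. The lower bound also applies to Bonnans' potential. If Λ is a polygon, or a simplex of dimension at least two, a single problem makes the first order bound on the coefficient nearly sharp for all multiplier estimates at once. This stronger statement fails for some polytope of dimension three, whatever the number of variables. The same two conclusions hold for the Gauvin-Tolle lower estimate of the value function.

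**AMS Classifications:** 90C30, 90C31, 90C20, 15A22.

**Key Words:** Exact penalty, nonunique multipliers, quadratic growth, pencils of quadratic forms, sensitivity.

## 1.- Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ be smooth, and let $\bar x$ be a local solution of

$$\min f(x)\ ;\ g(x)\ll 0. \tag{P}$$

As in [6], the indices are split into two sets $I$ and $J$, and $u\ll0$ means $u_I=0$, $u_J\le0$. We write $u^\sharp:=(u_I,u_J^+)$ and $\mathcal L(x,\mu):=f(x)+\mu^Tg(x)$. Norms are Euclidean, and $B(v,\varepsilon)$ denotes an open ball.

Bonnans [6] studied the potential

$$\mathcal L_r(x,\lambda):=\mathcal L(x,\lambda)+r\|g(x)^\sharp\|.$$

If the multiplier $\bar\lambda$ is unique and $\lambda_J$ suitably underestimates $\bar\lambda_J$, this potential is exact for every $r>\|\lambda-\bar\lambda\|$. Hence $r$ can be arbitrarily small. We ask how small $r$ can be when the set $\Lambda$ of multipliers is only bounded. To compensate, we assume quadratic growth, which [6] does not need.

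Two kinds of sufficient conditions are classical. If one multiplier satisfies the second order sufficient condition by itself, then $r$ only has to dominate that multiplier (Han and Mangasarian [12]). If the multiplier depends on the critical direction, it is enough to dominate all of them (Bonnans [5]). See also Burke [8].

When $\Lambda$ is a segment and strict complementarity holds, Yuan's lemma [18] brings us back to the first case (Baccari and Trad [4]). For extensions of that lemma under additional hypotheses, see [17, 13]. On the other hand, Arutyunov [3] and Anitescu [2] gave examples in which no single multiplier works, and in such examples $r$ cannot tend to zero. To our knowledge, the size of the loss has not been determined.

We prove that the loss is as large as it could be. For every $\Lambda$ of dimension at least two that satisfies strict complementarity, quadratic growth guarantees no smaller coefficient than the circumradius of $\Lambda$. We then ask whether one problem can be nearly worst for all $\lambda$ simultaneously. It can for polygons and for simplices of dimension at least two, but not for all three-dimensional polytopes.

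Section 2 contains the statements. Section 3 constructs the quadratic forms that give the lower bounds in section 4. Section 5 treats the obstruction in dimension three, and section 6 the consequences for the value function.

## 2.- Main Result

We assume that $f$ and $g$ are $C^2$. We discard the inactive constraints, so that $g(\bar x)=0$. The set of multipliers is $\Lambda=E\cap K$, where

$$E:=\{\mu\ ;\ \nabla_x\mathcal L(\bar x,\mu)=0\},\qquad K:=\{\mu\in\mathbb R^p\ ;\ \mu_J\ge0\}.$$

We call the intersection of $K$ with an affine subspace *admissible* if it is bounded and contains an interior point of $K$. For a set of multipliers, this amounts to the Mangasarian-Fromovitz condition [9] together with strict complementarity. In that case $E$ is the affine hull of $\Lambda$, and the critical cone is the subspace $C:=\ker g'(\bar x)$.

Put $q_d(\mu):=\frac12d^T\nabla^2_{xx}\mathcal L(\bar x,\mu)d$. Quadratic growth at $\bar x$ is then equivalent (see [7]) to

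$$\max_{\mu\in\Lambda}q_d(\mu)>0\quad\text{for all } d\in C\setminus\{0\}. \tag{2.1}$$

Given an admissible $\Lambda$, let $\mathcal P(\Lambda)$ be the class of problems, in any number of variables, whose set of multipliers is $\Lambda$ and which satisfy (2.1).

With a nonempty compact convex set $D\subset\mathbb R^p$ we associate $\psi_D(x):=\max_{\mu\in D}\mathcal L(x,\mu)$. For $\lambda\in K$, the *sharp Lagrangian* (see [15]) is

$$\mathcal S_r(x,\lambda):=\max\{\mathcal L(x,\mu)\ ;\ \mu\in K,\ \|\mu-\lambda\|\le r\}.$$

Restricting this maximum to $\mu_J\ge\lambda_J$ gives $\mathcal L_r$. Therefore

$$\mathcal L_r(x,\lambda)\le\mathcal S_r(x,\lambda)\le\mathcal L(x,\lambda)+r\|g(x)\|,$$

with equality at $\bar x$. Every lower bound on $r$ for $\mathcal S_r$ is thus valid for $\mathcal L_r$. Define

$$r^*(\lambda):=\inf\{r\ge0\ ;\ \mathcal S_r(\cdot,\lambda)\text{ has a local minimum at }\bar x\},\qquad R(\lambda):=\max_{\mu\in\Lambda}\|\mu-\lambda\|.$$

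The minimum of $R$ is the circumradius $\operatorname{rad}\Lambda$, and it is attained in $\Lambda$.

**Theorem 1.** *Let $\Lambda$ be admissible, of dimension $m$. Every problem in $\mathcal P(\Lambda)$ satisfies $r^*\le R$ on $K$. Moreover:*

*(i) If $m\le1$, every problem in $\mathcal P(\Lambda)$ has $r^*(\lambda)=0$ for some $\lambda\in\Lambda$.*

*(ii) If $m\ge2$, then*

$$\sup_{\mathcal P(\Lambda)}\ \inf_{\lambda\in K}\ r^*(\lambda)=\operatorname{rad}\Lambda .$$

*The supremum is unchanged if we require quadratic data and $\dim C=m+1$.*

*(iii) If $m=2$, or if $\Lambda$ is a simplex with $m\ge2$, then for each $\varepsilon>0$ some problem in $\mathcal P(\Lambda)$ with quadratic data satisfies $r^*(\lambda)\ge R(\lambda)-\varepsilon$ for all $\lambda\in K$.*

*(iv) There exist an admissible $\Lambda$ with $m=3$ and an $\varepsilon>0$ such that every problem in $\mathcal P(\Lambda)$ satisfies $r^*(\lambda)\le R(\lambda)-\varepsilon$ for some $\lambda\in K$.*

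The bound $r^*\le R$ and part (i) are essentially known. The new statements are (ii), (iii) and (iv). We reduce them to questions about quadratic forms through the following version of the standard second order conditions [7, 8].

**Proposition 2.1.** Consider a problem in $\mathcal P(\Lambda)$.

a) If $\psi_D$ has a local minimum at $\bar x$, then for each $d\in C$ there is $\mu\in D\cap E$ with $q_d(\mu)\ge0$.

b) Let $S\subset\Lambda$ be nonempty and compact, with $\max_Sq_d>0$ for all $d\in C\setminus\{0\}$. If $D$ contains a neighborhood of $S$ relative to $K$, then $\psi_D$ has a strict local minimum at $\bar x$. In particular, $r^*(\lambda)\le\max_{\mu\in S}\|\mu-\lambda\|$.

*Proof.* a) For any $w$ we have, uniformly over $\mu\in D$,

$$\mathcal L(\bar x+td+t^2w,\mu)=f(\bar x)+t^2\big(\nabla_x\mathcal L(\bar x,\mu)^Tw+q_d(\mu)\big)+o(t^2).$$

The maximum over $D$ of the coefficient of $t^2$ is nonnegative. By the minimax theorem, a single $\mu\in D$ makes this coefficient nonnegative for all $w$. This $\mu$ has the required properties.

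b) Move $S$ slightly towards a point of $\Lambda\cap\operatorname{int}K$. We obtain a compact set $S'\subset\Lambda\cap\operatorname{int}D$ with the same positivity property. Then $\psi_D\ge\max_{S'}\mathcal L(\cdot,\mu)+\eta\|g\|$ for some $\eta>0$.

Let $x_k=\bar x+t_kd_k$, with $t_k\downarrow0$ and $d_k\to d\ne0$. Then

$$\psi_D(x_k)-f(\bar x)\ge t_k^2\max_{S'}q_d+\eta\|g(x_k)\|+o(t_k^2).$$

For large $k$ this is positive, because of the second term if $d\notin C$ and because of the first if $d\in C$. ■

## 3.- A Family of Quadratic Forms

A *pencil* is an affine map $\mu\mapsto Q(\mu)$ with values in the real symmetric matrices. We write $q_z(\mu):=z^TQ(\mu)z$. We say that $Q$ *satisfies (G) on* a compact set $X$ if

$$\max_{X}q_z>0\quad\text{for all } z\ne0. \tag{G}$$

We need pencils that satisfy (G) although each diagonal entry is negative on almost all of $\Lambda$. The off-diagonal entries will come from a signed area. The inequality behind the next lemma is a variant of Minkowski's inequality for mixed areas [16].

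**Lemma 3.1.** Let $\Gamma\subset\mathbb R^2$ be a smooth closed convex curve of positive curvature, and let $w_1,\dots,w_N$ be distinct points of $\Gamma$. There is a quadratic form $z\mapsto W_z(\xi)$ on $\mathbb R^N$, affine in $\xi\in\mathbb R^2$ and with zero diagonal, with the following property. For each $z\neq0$ there is $\xi(z)\in\Gamma$ such that:

a) $W_z(\xi(z))\ge0$, with equality only if $z$ lies on a coordinate axis;

b) $\xi(z)\to w_a$ when $z\to\pm e_a$.

*Proof.* Put the origin at a point of $\Gamma$ other than the $w_a$, with $\Gamma\subset\{\xi_2\ge0\}$. The projective map $\xi\mapsto(\xi_1/\xi_2,1/\xi_2)$ sends $\Gamma\setminus\{0\}$ onto the graph of a smooth strictly convex function $F:\mathbb R\to\mathbb R$. Let $(s_a,F(s_a))$ be the image of $w_a$, numbered so that $s_1<\dots<s_N$. Set

$$W_z(\xi):=-\sum_{a<b}z_az_b\det\begin{pmatrix}1&s_a&F(s_a)\\1&s_b&F(s_b)\\ \xi_2&\xi_1&1\end{pmatrix}.$$

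If $\sum z_a=0$, take $\xi(z)=0$. Then

$$W_z(0)=-\sum_{a<b}z_az_b(s_b-s_a)=\int\Big(\sum_{s_a<t}z_a\Big)^2dt>0 .$$

Otherwise let $\bar s:=\sum z_as_a/\sum z_a$, and let $\xi(z)$ be the point with image $(\bar s,F(\bar s))$. This gives b). Translating the graph does not change the determinants, so we may assume $\bar s=0$ and $F(0)=0$. Then $W_z(\xi(z))$ is a positive multiple of $-A$, where

$$A:=\sum_{a<b}z_az_b\big(s_aF(s_b)-s_bF(s_a)\big).$$

Add the weight $-\sum z_a$ at the node $0$, creating this node if necessary. This does not change $A$. The new weights, still denoted by $z_a$, satisfy $\sum z_a=\sum z_as_a=0$. Hence $\varphi(t):=\sum z_a(t-s_a)^+$ has compact support.

Let $p_b^\pm$ be the one-sided slopes of $\varphi$ at $s_b$. We have

$$z_b=p_b^+-p_b^-,\qquad \sum_{a<b}z_as_a-\sum_{a>b}z_as_a=s_b(p_b^++p_b^-)-2\varphi(s_b).$$

It follows that $A$ is the sum of the jumps of the compactly supported function

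$$F\cdot(t\varphi'^2-2\varphi\varphi')+F'\varphi^2 .$$

Differentiating this function between the nodes, where $\varphi''=0$, we get

$$-A=\int\big[(tF'-F)\varphi'^2+F''\varphi^2\big]\,dt .$$

Now $F''\ge0$, and $tF'-F>0$ for $t\ne0$. So $-A\ge0$, with equality only if $\varphi=0$. In that case the original $z$ was supported at a single node. ■

**Proposition 3.2.** Let $\Lambda\subset\mathbb R^p$ be a polytope, and let $\mu^1,\dots,\mu^N$, $N\ge3$, lie in its relative interior. Assume that an affine map $\pi:\mathbb R^p\to\mathbb R^2$ sends these points to the $N$ vertices of a convex $N$-gon. Let $\ell_1,\dots,\ell_N$ be affine functions with $\ell_a(\mu^a)>0$. Then some $N\times N$ pencil with diagonal $(\ell_1,\dots,\ell_N)$ satisfies (G) on $\Lambda$.

*Proof.* The restriction of $\pi$ to the affine hull of $\Lambda$ is onto, hence open. So the $N$-gon lies in the interior of $\pi(\Lambda)$. Approximate its boundary by a smooth convex curve $\Gamma\subset\pi(\Lambda)$ of positive curvature. After moving the $\mu^a$ slightly, we may assume that $w_a:=\pi(\mu^a)\in\Gamma$. For $T>0$ set

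$$q_z(\mu):=\sum_a\ell_a(\mu)z_a^2+T\,W_z(\pi(\mu)).$$

If $z$ is close to $\pm e_a$, there is $\mu\in\Lambda$ close to $\mu^a$ with $\pi(\mu)=\xi(z)$. Then $q_z(\mu)>0$, whatever the value of $T$. On the remaining compact part of the unit sphere, $\max_\Gamma W_z$ has a positive lower bound by Lemma 3.1. Thus (G) holds for large $T$. ■

## 4.- Proof of the Lower Bounds

Proposition 2.1 b) with $S=\Lambda$ gives $r^*\le R$.

Yuan's lemma [18] says that two quadratic forms whose maximum is nonnegative have a positive semidefinite convex combination. If $m\le1$, apply it on $C$ to the forms $q_d(\mu)-\eta\|d\|^2$, where $\mu$ runs over the endpoints of $\Lambda$ and $\eta>0$ is small. It shows that $S$ may be taken to be a single point, which proves (i).

Next, every pencil $Q(\mu)=Q_0+\sum\mu_iQ_i$ satisfying (G) on $\Lambda$ comes from a problem. Write the affine hull of $\Lambda$ as $\{\mu\ ;\ b+A^T\mu=0\}$ with $A$ injective, and set

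$$f(y,z):=b^Ty+z^TQ_0z,\qquad g_i(y,z):=(Ay)_i+z^TQ_iz. \tag{4.2}$$

At the origin, the set of multipliers is $\Lambda$, the critical subspace is $\{y=0\}$, and (2.1) is (G). So the problem belongs to $\mathcal P(\Lambda)$. If $Q$ has diagonal $(\ell_a)$, Proposition 2.1 a) with $d=(0,e_a)$ gives

$$\psi_D\text{ has a local minimum at }0\ \Longrightarrow\ D\cap E\cap\{\ell_a\ge0\}\ne\emptyset\ \text{ for all } a. \tag{4.3}$$

*Proof of Theorem 1 (ii).* The upper bound follows from $r^*\le R$. Let $c$ and $\rho$ be the center and radius of the smallest ball containing $\Lambda$. The center lies in the convex hull of the vertices at distance $\rho$. By Carathéodory's theorem, it is a convex combination $\sum\theta_av_a$ of $m+1$ such vertices, possibly repeated. Put

$$\ell_a(\mu):=\varepsilon+(v_a-c)^T(\mu-v_a)/\rho .$$

Choose affinely independent points $\mu^a$ in the relative interior of $\Lambda$, so close to $v_a$ that $\ell_a(\mu^a)>0$. An affine map sends them to the vertices of a regular $(m+1)$-gon. Take the pencil of Proposition 3.2 and the corresponding problem (4.2).

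Each $\ell_a$ has a gradient of norm one. If $\mathcal S_r(\cdot,\lambda)$ has a local minimum at $0$, then (4.3) gives $\ell_a(\lambda)+r\ge0$ for all $a$. Since $\sum\theta_a\ell_a(\lambda)=\varepsilon-\rho$, we obtain $r\ge\rho-\varepsilon$. ■

The same argument applies to the larger potential $\mathcal L(\cdot,\lambda)+r\|g\|$, for any $\lambda\in\mathbb R^p$.

*Proof of Theorem 1 (iii).* Let $v_1,\dots,v_N$ be all the vertices of $\Lambda$. Choose $\ell_a$ positive at $v_a$ and negative on $\Lambda\setminus B(v_a,\varepsilon)$. Let the $\mu^a$ be the vertices of a slightly shrunken copy of $\Lambda$ lying in its relative interior. They form a convex polygon or are affinely independent, so Proposition 3.2 applies.

By (4.3), if $D\subset K$ and $\psi_D$ has a local minimum at $0$, then $D$ meets every ball $B(v_a,\varepsilon)$. For the sharp Lagrangian this gives $\|v_a-\lambda\|\le r+\varepsilon$ for all $a$, that is, $R(\lambda)\le r+\varepsilon$. ■

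For example, let $I=\emptyset$ and let $\Lambda$ be the unit simplex of $\mathbb R^p$, $p\ge3$. Then (4.2) is the minimization of a maximum of $p$ quadratic forms. For the problem just constructed and $\lambda\ge0$, the potential $\mathcal L_r(\cdot,\lambda)$ is exact only if all $\lambda_j\le\varepsilon$ and $r\ge1-2\varepsilon$. Since $\lambda=0$ works with any $r>1$, the Lagrangian term brings essentially no gain.

## 5.- An Obstruction in Dimension Three

Let $v$ be a vertex of a three-dimensional polytope $X\subset\mathbb R^3$, and let $Q$ be a pencil on $\mathbb R^3$. We call $z$ an *$\varepsilon$-witness* for $v$ if $q_z<0$ on $X\setminus B(v,\varepsilon)$. The proof of (iii) produced a witness for every vertex. This is not always possible.

**Proposition 5.1.** There exist a three-dimensional polytope $X$ and $\varepsilon_0>0$ such that no pencil, of any size, satisfies (G) on $X$ and has an $\varepsilon_0$-witness for every vertex.

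The idea is to count roots of $\det Q$ along lines. Witnesses create roots of an exceptional kind, and a line can carry only a few of these. If many witnesses lie near a flat face with many edges, the exceptional roots spread beyond that face. Two such faces will give a line with too many of them.

The *index* $\operatorname{ind}$ of a symmetric matrix is its number of negative eigenvalues. The first lemma is an index estimate of the type used in [1, 3].

**Lemma 5.2.** Let $v$ be a vertex of $X$ and let $\beta>0$ be small. There is $\varepsilon>0$ with the following property. If $Q$ satisfies (G) on $X$ and has an $\varepsilon$-witness for $v$, then there are $\xi\in B(v,2\beta)$ and $z\ne0$ such that

$$Q(\xi)z=0,\qquad \operatorname{ind}Q(\xi)\le2,\qquad q_z\le0\ \text{ on } X\setminus B(v,\beta).$$

*Proof.* Take a closed ball $B_1$ that does not contain $v$ and whose interior contains $X\setminus B(v,\beta)$. Let $\varepsilon:=\operatorname{dist}(v,B_1)$. Given $Q$ and a witness, choose a strictly convex body $Y\supset X$ so close to $X$ that the witness is negative on $Y\cap B_1$ and $Y\setminus B(v,2\beta)\subset\operatorname{int}B_1$.

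Let $B_t$ be $B_1$ dilated by the factor $t\ge1$ about its center, and put $Y_t:=Y\cap B_t$. The continuous function $t\mapsto\min_{\|z\|=1}\max_{Y_t}q_z$ is negative at $1$ and positive for large $t$. Fix a $t$ at which it vanishes, and a minimizing $z$.

By (G), $q_z$ is not constant. So it has a unique maximizer $\xi$ on the strictly convex set $Y_t$, and $q_z(\xi)=0$. If $\xi$ were interior to $B_t$, it would maximize $q_z$ on $Y$, contradicting (G). Hence $\xi\in B(v,2\beta)$.

For any $y$, write $q_{z+\eta y}=q_z+2\eta b_y+\eta^2q_y$, where $b_y:=z^TQ(\cdot)y$. The maximum of this function on $Y_t$ is nonnegative, and its maximizers tend to $\xi$ as $\eta\to0$. Using both signs of $\eta$ gives $b_y(\xi)=0$. Thus $Q(\xi)z=0$.

The affine functions vanishing at $\xi$ form a three-dimensional space that contains $q_z$. So $b_y$ is a multiple of $q_z$ for all $y$ in a subspace of codimension at most two. For such $y$, the same limit gives $q_y(\xi)\ge0$. ■

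Now let $A(t)=A_0+tA_1$ be an $n\times n$ pencil in one variable, nonsingular at a *base point* $t_0$. We define the *defect* of a root of $\det A$ as follows. For a nonreal root, it is the multiplicity. For a real root, it is the multiplicity minus the increase of $\operatorname{ind}A(t)$ when $t$ crosses the root moving away from $t_0$. Part a) below is a classical count in indefinite linear algebra [11].

**Lemma 5.3.** Let $\kappa:=\operatorname{ind}A(t_0)$.

a) The defect of a real root is even and nonnegative. The sum of all defects is at most $2\kappa$.

b) Suppose that $A(\tau)z=0$ with $\tau$ real and $z\neq0$, that $z^TA(t_0)z\le0$, and that $\operatorname{ind}A(\tau)\le2$. Then $\tau$ has positive defect. The real roots between $t_0$ and $\tau$, including $\tau$, have total defect at least $2\max(1,\kappa-2)$.

*Proof.* By Rellich's theorem [14], the eigenvalues of $A(t)$ can be labelled as analytic functions of $t$. The slopes of those vanishing at $\tau$ are the eigenvalues of the form $A_1$ restricted to $\ker A(\tau)$.

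Move away from $t_0$. A zero of an eigenvalue contributes $0$ to the defect if it is simple and the eigenvalue passes from positive to negative. In every other case it contributes a positive even number.

a) Let $\nu$ be the multiplicity of $0$ as a root of $\det(sA_0+A_1)$. Then $\det A$ has $n-\nu$ roots. The index of $sA_0+A_1$ changes by at most $\nu$ across $s=0$, so $\operatorname{ind}A(T)+\operatorname{ind}A(-T)\ge n-\nu$ for large $T$. The increases of the index therefore add up to at least $n-\nu-2\kappa$.

b) Say $\tau>t_0$. Then $z^TA_1z\ge0$, so some eigenvalue vanishes at $\tau$ with nonnegative slope. It contributes at least $2$. Moreover, at least $\kappa-2$ eigenvalues are negative at $t_0$ and nonnegative at $\tau$. Each of them contributes at least $2$ at its first zero after $t_0$. ■

*Proof of Proposition 5.1.* We assume that the statement is false. Points of $\mathbb R^3$ are written $(s,h)$, with $s\in\mathbb R^2$.

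**a) The configuration.** Let $M:=10^4$, and let $\Pi$ be the convex hull of the points $(j,j^2)$, $0\le j\le M+1$. Fix $M$ distinct numbers $c\in(0,\frac14)$. For each of them and for $1\le j\le M$, put

$$s_{jc}:=(j,\ j^2+c)\in\operatorname{int}\Pi,\qquad s'_{jc}:=\big(j+\tfrac12,\ (j+\tfrac12)^2+c\big)\notin\Pi .$$

Let $\Sigma$ be a square whose interior contains $\Pi$ and all the $s'_{jc}$. Let $X^0$ be the convex hull of $\Pi\times\{\pm1\}$ and $\Sigma\times\{0\}$. The origin is interior to $X^0$. The vertical line over $s'_{jc}$ meets $\partial X^0$ at two points $(s'_{jc},\pm h_{jc})$, with $0<h_{jc}<1$.

Let $V\subset\partial X^0$ consist of these points, the points $(s_{jc},\pm1)$, and the vertices of $X^0$. Project $V$ radially onto the boundaries of a sequence of strictly convex bodies tending to $X^0$. This gives polytopes $X^k$ whose vertices are indexed by $V$ and converge to the points of $V$.

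By assumption, for each $k$ there is a pencil $Q^k$ that satisfies (G) on $X^k$ and has $\varepsilon$-witnesses for all vertices, with $\varepsilon$ as small as we wish. Restrict it to the span of the witnesses and add an identity block, so that its size is $|V|$ for every $k$. After adding a small multiple of the identity and changing the basis, we may assume that $Q^k(0)$ is diagonal and nonsingular, with its negative entries first.

For each $v\in V$, Lemma 5.2 provides points $\xi^k_v\to v$ at which $Q^k$ has index at most two and has a kernel vector $z\neq0$. On any given compact subset of $\operatorname{int}X^0$, these vectors satisfy $q_z\le0$ for large $k$. On such a subset we also have

$$\operatorname{ind}Q^k\le8\quad\text{for large }k. \tag{5.4}$$

Indeed, each of its points is a convex combination of four of the $\xi_v^k$, and the index is subadditive.

**b) Passing to the limit.** For $0\le i\le8$, let $Q_i^k$ be $Q^k$ without its first $i$ rows and columns. By (5.4), $Q_8^k(0)$ is positive definite for large $k$.

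Along a subsequence, positive multiples of $\det Q_i^k$ converge to nonzero polynomials $\Delta_i$. The set $\{\Delta_i\ne0\}$ has finitely many components. Along a further subsequence, $\operatorname{ind}Q_i^k$ converges locally uniformly on this set to a locally constant function $\iota_i$. By interlacing, wherever $\Delta_i\Delta_{i+1}\ne0$,

$$\iota_i-\iota_{i+1}=\begin{cases}1&\text{if }\Delta_i\Delta_{i+1}<0,\\0&\text{if }\Delta_i\Delta_{i+1}>0.\end{cases} \tag{5.5}$$

Let $\gamma(t)$ be a parametrized line. Let $Z\subset\mathbb C$ be a closed disc with real diameter $[a,b]$, such that $\Delta_i\circ\gamma$ has no zero on $\partial Z$. Counting zeros with multiplicity, set

$$\delta_i(\gamma,Z):=\#\{\text{zeros of }\Delta_i\circ\gamma\text{ in }Z\}-\iota_i(\gamma(b))+\iota_i(\gamma(a)).$$

By Hurwitz's theorem, this number is unchanged by small perturbations of $\gamma$. If $\gamma^k\to\gamma$, then for large $k$ it equals the total defect of the roots of $\det Q_i^k\circ\gamma^k$ in $Z$, seen from a base point to the left of $Z$. Hence it is even and nonnegative, and it does not increase when $Z$ shrinks.

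Lemma 5.3 a) and (5.4) give the following bound.

(B) *If $\gamma(t_0)\in\operatorname{int}X^0$ and $\Delta_i(\gamma(t_0))\ne0$, then the sum of $\delta_i(\gamma,Z)$ over disjoint discs to the right of $t_0$ is at most $16$, and $\Delta_i\circ\gamma$ has at most $16$ nonreal zeros.*

Write $\Delta_i=(h-1)^{m_i}\tilde\Delta_i$, where $\Delta_i^*(s):=\tilde\Delta_i(s,1)$ is not identically zero.

Suppose that some disjoint discs lie between two base points as in (B). Adding the values of $\delta_0$ for the two orientations of the line gives twice the number of zeros in the discs. So they contain at most $16$ zeros. We apply this to arbitrary lines, and to horizontal lines whose height increases to $1$. This yields:

(Z) *On any line of $\mathbb R^3$, either $\Delta_0$ vanishes identically or it has at most $16$ zeros in $\operatorname{int}X^0$. On any line of $\mathbb R^2$, either $\Delta_0^*$ vanishes identically or it has at most $16$ zeros in $\operatorname{int}\Pi$.*

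**c) The defect along the plane $h=1$.** Suppose that $\Delta_i^*(s)\ne0$. For any line crossing the plane upwards at $(s,1)$, the value of $\delta_i$ on a small disc around the crossing is

$$d_i(s):=m_i-\iota_i(s,1^+)+\iota_i(s,1^-).$$

This function is locally constant on $\{\Delta_i^*\neq0\}$.

*Claim. There is a nonzero polynomial $G$ on $\mathbb R^2$, of degree at most $1280$, such that $d_0$, where defined, is constant on each component of $\{G\ne0\}$.*

What matters is that the degree does not depend on $M$.

Lines through the origin show that $d_8=0$, by Lemma 5.3 a) with $\kappa=0$. For $i\le7$, put $H_i:=\Delta_i^*\Delta_{i+1}^*$. By (5.5), wherever $H_i\ne0$,

$$d_i-d_{i+1}=m_i-m_{i+1}+\begin{cases}\operatorname{sign}H_i&\text{if } m_i+m_{i+1}\text{ is odd},\\0&\text{otherwise.}\end{cases}$$

In the odd case, let $G_i$ be the product of the irreducible factors of $H_i$ that have odd multiplicity. It suffices to prove $\deg G_i\le160$, for then we may take for $G$ the product of these $G_i$.

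Choose a generic line $s(t)$ with $s(0)\in\operatorname{int}\Pi$ and $H_i(s(0))\ne0$. Then $H_i\circ s$ has exactly $\deg G_i$ complex roots of odd multiplicity. Let $t_1>0$ be smaller than all its positive roots. For small $\eta>0$, consider the two lines

$$\gamma_-(t):=(s(t),\,1-\eta),\qquad\gamma_+(t):=(s(t),\,1+\eta(t-t_1)).$$

Property (B) applies to both, with $t_0=0$, for $\Delta_i$ and for $\Delta_{i+1}$.

Fix a small disc $Z$ around a positive root of odd multiplicity. For small $\eta$, the number of zeros of $\Delta_i$ in $Z$ is the same on the two lines, and so is that of $\Delta_{i+1}$. The product $\Delta_i\Delta_{i+1}$ changes sign between the ends of the diameter of $Z$. Since $m_i+m_{i+1}$ is odd, it does so in opposite directions on the two lines.

By (5.5), $\delta_i-\delta_{i+1}$ then takes different values on the two lines. So at least one of the four numbers $\delta_i(\gamma_\pm,Z)$, $\delta_{i+1}(\gamma_\pm,Z)$ is positive. By (B), there are at most $64$ positive roots of odd multiplicity.

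Reversing the line gives the same bound for the negative roots. Finally, (B) on $\gamma_-$ and Hurwitz's theorem allow at most $32$ nonreal roots. This proves the claim.

The same arguments apply to the plane $h=-1$, crossed downwards. Denote the corresponding polynomials by $\Delta_0^{**}$ and $G'$.

**d) Choice of a vertical line.** Fix $h_0$ so close to $0$ that $\Pi\times\{h_0\}$ and all the points $(s'_{jc},h_0)$ lie in $\operatorname{int}X^0$, and such that $\Delta_0(\cdot,h_0)\not\equiv0$. We discard two sets of pairs $(j,c)$.

First we discard the pairs for which one of $\Delta_0^*(s_{jc})$, $\Delta_0^{**}(s_{jc})$, $\Delta_0(s'_{jc},h_0)$ vanishes. In each of the three cases, the points lie on $M$ parallel lines indexed by $j$. Apply (Z) to a generic line just below the upper edge of $\Pi$, which meets all of them over $\operatorname{int}\Pi$. It shows that the polynomial vanishes identically on at most $16$ of these lines. On each of the others it vanishes at no more than $16$ of our points. So at most $96M$ pairs are discarded.

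Next we discard the pairs for which the arc of the parabola $s_2=s_1^2+c$ from $s_{jc}$ to $s'_{jc}$ meets $\{GG'=0\}$. At most $1280$ of these parabolas lie in that curve, and each of the others meets it in at most $5120$ points. So at most $6400M$ pairs are discarded.

Since $6496M<M^2$, some pair remains. Let $s$ and $s'$ be its two points, and let $h':=h_{jc}$.

**e) The contradiction.** Apply Lemma 5.3 b) on the vertical lines through $\xi^k_{(s,1)}$, with base points converging to an interior point of $X^0$ where $\Delta_0\neq0$. It gives $d_0(s)>0$. By the claim, $d_0>0$ at all points near $s'$ where it is defined.

Let $\gamma(h):=(s',h)$. Since $\Delta_0(s',h_0)\ne0$, the number $\delta_0(\gamma,Z)$ is defined for a small disc $Z$ around $1$. Moving $s'$ slightly to a point where $\Delta_0^*\ne0$ leaves this number unchanged. Hence it is positive, and being even, it is at least $2$. The same holds around $-1$, with the downward orientation.

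Let $\gamma^k$ be the line through the two points $\xi^k_{(s',\pm h')}$, parametrized by the height. Then $\gamma^k\to\gamma$. Fix a large $k$, take $h_0$ as base point, and put $\kappa:=\operatorname{ind}Q^k(\gamma^k(h_0))$.

On each side of $h_0$, Lemma 5.3 b) gives a total defect of at least $2\max(1,\kappa-2)$ up to the corresponding point $\xi^k$. Since $h'<1$, the small discs around $1$ and $-1$ each add at least $2$. Lemma 5.3 a) now gives

$$4\max(1,\kappa-2)+4\le2\kappa .$$

This inequality fails for every $\kappa$. ■

*Proof of Theorem 1 (iv).* Write the polytope of Proposition 5.1 as $X=\{a_j\ge0,\ j=1,\dots,p\}$, with one affine function for each facet, scaled so that $\sum a_j\equiv1$. The map $(a_1,\dots,a_p)$ identifies $X$ with an admissible $\Lambda$, for $I=\emptyset$. Reducing $\varepsilon_0$, we may use the distance of $\mathbb R^p$. For each vertex $v$, set $S_v:=\Lambda\setminus B(v,\varepsilon_0)$.

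Take a problem in $\mathcal P(\Lambda)$. For small $\eta>0$, the pencil $q_d(\mu)-\eta\|d\|^2$ on $C$ satisfies (G). So some vertex $v$ has no witness, that is,

$$\max_{S_v}q_d\ge\eta\|d\|^2\quad\text{for all }d\in C. \tag{5.6}$$

By Proposition 2.1 b), $r^*(\lambda)\le\max_{\mu\in S_v}\|\mu-\lambda\|$ for all $\lambda\in K$.

For each vertex $v$, let $u^v$ be a unit vector exposing $v$. For large $T$, the vertex $v$ is the unique point of $\Lambda$ farthest from $v-Tu^v$. Adding a multiple of $(1,\dots,1)$ to the latter point preserves this property. So it holds for some $\lambda^v\in K$. We conclude by taking

$$\varepsilon:=\min_v\Big(R(\lambda^v)-\max_{\mu\in S_v}\|\mu-\lambda^v\|\Big)>0,$$

which does not depend on the problem. ■

The polytope obtained here has a very large number of vertices, and the proof gives no estimate of $\varepsilon$. We do not know how to characterize the polytopes for which the conclusion of (iii) holds.

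## 6.- Relation with Perturbation Theory

For small $\alpha>0$, set

$$\operatorname{val}(u):=\inf\{f(x)-f(\bar x)\ ;\ g(x)-u\ll0,\ \|x-\bar x\|\le\alpha\},\qquad\sigma(u):=\max_{\mu\in\Lambda}\mu^Tu .$$

The lower estimate of Gauvin and Tolle [10] reads

$$\liminf_{t\downarrow0}\operatorname{val}(tu)/t\ge-\sigma(u).$$

Our results decide, for the polytopes above, whether it can be nearly sharp in all directions at once under quadratic growth.

**Theorem 2.** *a) Let $\Lambda$ be as in Theorem 1 (iii), and let $\varepsilon>0$. Some problem in $\mathcal P(\Lambda)$ with quadratic data satisfies*

$$\limsup_{t\downarrow0}\operatorname{val}(tu)/t\le-\sigma(u)+\varepsilon\|u\|\quad\text{for all }u\in\mathbb R^p .$$

*b) For the polytope constructed in Theorem 1 (iv), there is $\varepsilon>0$ with the following property. For every problem in $\mathcal P(\Lambda)$ there is a unit vector $u$ such that, if $\alpha$ is small enough, $\operatorname{val}(tu)/t\ge-\sigma(u)+\varepsilon$ for all $t>0$.*

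*Proof.* a) Take the problem constructed for Theorem 1 (iii), and a vertex $v_a$ with $v_a^Tu=\sigma(u)$. Restrict (4.2) to $z=\sqrt\theta\,e_a$, $\theta\ge0$, with right hand side $u$. We obtain a linear program in $(y,\theta)$ whose dual is

$$\max\{-\mu^Tu\ ;\ \mu\in\Lambda,\ \ell_a(\mu)\ge0\}.$$

The dual feasible set is nonempty and lies in $B(v_a,\varepsilon)$. Hence the linear program has a solution $(y,\theta)$ of cost at most $-\sigma(u)+\varepsilon\|u\|$. The point $(ty,\sqrt{t\theta}\,e_a)$ is feasible for the right hand side $tu$, has $t$ times this cost, and tends to the origin.

b) With the notation of section 5, set

$$2\varepsilon:=\min_v\Big(\sigma(u^v)-\max_{\mu\in S_v}\mu^Tu^v\Big)>0 .$$

Given a problem, take $v$ as in (5.6) and $u:=u^v$. Let $D$ be the set of points of $K$ at distance at most $\varepsilon$ from the convex hull of $S_v$. By Proposition 2.1 b), $\psi_D\ge f(\bar x)$ near $\bar x$.

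If $g(x)-tu\ll0$, then $\mu^Tg(x)\le t\mu^Tu\le t(\sigma(u)-\varepsilon)$ for all $\mu\in D$. For $x$ near $\bar x$, it follows that $f(x)-f(\bar x)\ge t(-\sigma(u)+\varepsilon)$. ■

## References

[1] Agrachev, A., Lerario, A., Systems of Quadratic Inequalities, *Proc. London Math. Soc.* **105**, (2012), 622-660.

[2] Anitescu, M., Degenerate Nonlinear Programming with a Quadratic Growth Condition, *SIAM J. Optim.* **10**, (2000), 1116-1135.

[3] Arutyunov, A.V., *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, (2000).

[4] Baccari, A., Trad, A., On the Classical Necessary Second-Order Optimality Conditions in the Presence of Equality and Inequality Constraints, *SIAM J. Optim.* **15**, (2005), 394-408.

[5] Bonnans, J.F., Théorie de la Pénalisation Exacte, *M2AN* **24**, (1990), 197-210.

[6] Bonnans, J.F., Exact Penalization with a Small Nonsmooth Term, *Rev. Mat. Apl.* **17**, (1996), 37-45.

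[7] Bonnans, J.F., Shapiro, A., *Perturbation Analysis of Optimization Problems*, Springer, New York, (2000).

[8] Burke, J.V., An Exact Penalization Viewpoint of Constrained Optimization, *SIAM J. Control Optim.* **29**, (1991), 968-998.

[9] Gauvin, J., A Necessary and Sufficient Regularity Condition to Have Bounded Multipliers in Nonconvex Programming, *Math. Programming* **12**, (1977), 136-138.

[10] Gauvin, J., Tolle, J.W., Differential Stability in Nonlinear Programming, *SIAM J. Control Optim.* **15**, (1977), 294-311.

[11] Gohberg, I., Lancaster, P., Rodman, L., *Indefinite Linear Algebra and Applications*, Birkhäuser, Basel, (2005).

[12] Han, S.P., Mangasarian, O.L., Exact Penalty Functions in Nonlinear Programming, *Math. Programming* **17**, (1979), 251-269.

[13] Hoang, T.N., Nguyen, H.Q., Hidden Convexity of the Joint Range of Three Quadratic Forms and Applications, arXiv:2610.30706, (2026).

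[14] Kato, T., *Perturbation Theory for Linear Operators*, Springer, Berlin, (1966).

[15] Rockafellar, R.T., Wets, R.J.-B., *Variational Analysis*, Springer, Berlin, (1998).

[16] Schneider, R., *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed., Cambridge University Press, (2014).

[17] Song, M., Xia, Y., Polyak's Convexity Theorem, Yuan's Lemma and S-lemma: Extensions and Applications, arXiv:2108.08517, (2021).

[18] Yuan, Y., On a Subproblem of Trust Region Algorithms for Constrained Optimization, *Math. Programming* **47**, (1990), 53-63.
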